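\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\hh}{\mathfrak h}
\newcommand{\cE}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\He}{\mathrm{He}}

\title{Minimax Detection of High-Dimensional Marginal Changes\\
under an Unknown, Strongly Dependent Gaussian Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong cross-sectional dependence can raise the detection threshold for a dense Gaussian mean change from $\sqrt p/n$ to $p/n$. We show that changes in scale and shape can escape this loss. We observe $n$ independent $p$-variate vectors with unknown continuous margins, which change once, away from the ends of the sample. The vectors share a Gaussian copula whose unknown correlation matrix is restricted only by a given positive lower bound on its eigenvalues. The signal is the sum of squared, factorially weighted normal-score components of order two and higher. For $p=n^a$ with $a<2$, the dense minimax threshold has order $\sqrt p/n$, as it does for independent coordinates. For $a\ge2$ it is $p\,n^{-2+o(1)}$. One randomized polynomial-time rank test attains both rates, and also the optimal sparse rate when at most $p^b$ margins change, $b<1/2$. Its level holds in finite samples under every copula, and it yields a consistent estimator of the change fraction. The main tool is an online filter that controls the sum of fourth powers of the residual covariances without estimating the correlation matrix.
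\end{abstract}

\section{Introduction}

Change-point analysis asks whether, and where, the law of an ordered sample changes. The subject goes back to Page (1954). Nonparametric procedures have been built from ranks (Pettitt, 1979), energy distances (Matteson and James, 2014) and other two-sample discrepancies. For diverging dimension, Chakraborty and Zhang (2021) and Choudhury and Xie (2026) aggregate low-dimensional discrepancies, and Cai, Xu and Zhou (2026) use sparse random projections.

Our starting point is the work of Zhao and Feng (2026). They apply the rank statistic of Zhang (2006) to every margin and combine a sum scan with a maximum scan. Their null limits assume a Gaussian copula whose absolute correlation row sums are $o(\log n)$. Their segmentation theory for the sum scan assumes a common Gaussian copula with polylogarithmic row sums and $p=n^a$, $a<2$. A single pervasive factor violates both row-sum conditions, and they leave such dependence as an open problem.

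One response is to recalibrate a quadratic statistic, by permutation or by a Gaussian quadratic approximation such as the one Wu (2026) studies for means. The literature on means suggests that little more is possible. With independent Gaussian coordinates, the dense detection threshold for the squared shift is $\sqrt p/n$, up to logarithmic factors (Enikeeva and Harchaoui, 2019; Liu, Gao and Samworth, 2021). With covariance $\Sigma$, Theorem~7 of the latter paper replaces $\sqrt p$ by $\|\Sigma\|_F$, even if $\Sigma$ is known. Under compound symmetry the threshold thus becomes $p/n$; see also Kotekal and Gao (2021).

Dependence can be useful when it is known or can be learned. Hall and Jin (2010) and Cai, Liu and Xia (2014) exploit a structured precision matrix to detect sparse means. In fixed dimension, a copula model can improve inference on the margins (Chen, Fan and Tsyrennikov, 2006; Dandl and Hothorn, 2025). An unstructured correlation matrix, however, cannot be consistently estimated in operator norm when $p\gg n$.

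This paper shows that it need not be estimated. Our main contributions are the following.

\begin{enumerate}[label=(\roman*)]
\item We construct a rank test for a common unknown Gaussian copula whose eigenvalues are bounded below. No sparsity, factor structure, row-sum bound or upper eigenvalue bound is assumed. For $p=n^a$, $a<2$, the test detects a total scale-and-shape discrepancy of order $\sqrt p/n$, the optimal rate for independent coordinates. This rate extends to bounded mean shifts of any fixed non-Gaussian margin with a positive density and finite Fisher information.

\item We prove matching lower bounds. The dense minimax threshold is $\sqrt p/n+p\,n^{-2+o(1)}$ for all polynomial dimensions, with a transition at $p=n^2$. It rises to at least order $p/n$ if latent Gaussian location is counted as signal, if the correlation matrix may change, or if it may be singular.

\item We introduce an online filter for this purpose. For $p$ almost as large as $n^2$, it learns a contraction whose residuals, on most coordinates, have covariances with fourth powers summing to $O(p)$. Squared residuals then aggregate as if they were independent, and they retain the marginal signal.
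\end{enumerate}

Section~\ref{sec:model} gives the model, the procedure and its guarantees. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendices~\ref{app:margins}--\ref{app:lower}.

\paragraph{Notation.}
$\Phi$ and $\varphi$ are the standard normal distribution function and density. For a vector or matrix, $|\cdot|_r$ is the entrywise $\ell_r$ norm, and $|\cdot|=|\cdot|_2$. The symbol $\circ$ denotes entrywise products and powers, $\preceq$ is the semidefinite order, and $A_J$ is a principal submatrix. Put
\[
L=\log n,\qquad \Lambda=\exp(L^{2/3})=n^{o(1)}.
\]
Constants $c,C$ depend only on parameters declared fixed. We write $x\lessapprox y$ if $x\le e^{C\sqrt L}y$ for large $n$. Note that $e^{C\sqrt L}=o(\Lambda)$.

Let $\mathbb H$ be the Hilbert space of real power series $h(t)=\sum_ah_at^a$ with $\|h\|^2=\sum_ah_a^2$. This is also the average of $|h(t)|^2$ over the complex circle $|t|=1$. For a family of such series, $\|h_J\|^2=\sum_{j\in J}\|h_j\|^2$. The Hermite polynomials are defined by
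\[
\cE_t(z)=e^{tz-t^2/2}=\sum_{d\ge0}\He_d(z)\,t^d/d!.
\]

\section{High-dimensional model and filtered statistics}\label{sec:model}

\subsection{Model and coordinatewise discrepancy}

Fix $\eta\in(0,1/2)$, $c_0\in(0,1)$ and $a_+>0$. We observe rows $X_1,\ldots,X_n\in\mathbb R^p$.

\begin{assumption}[Common Gaussian copula]\label{ass:model}
We have $p\le n^{a_+}$ and
\[
X_{ij}=F_j^{-1}\{\Phi(Z_{ij})\}\quad(i\le\tau^\star),\qquad
X_{ij}=G_j^{-1}\{\Phi(Z_{ij})\}\quad(i>\tau^\star).
\]
Here $\eta n\le\tau^\star\le(1-\eta)n$, the distribution functions $F_j,G_j$ are continuous, and the $Z_i$ are independent $N_p(0,R)$ vectors. The correlation matrix satisfies $R\succeq c_0I$.
\end{assumption}

The procedure uses $\eta$ and $c_0$, but not $R$, $\tau^\star$ or the margins. The null hypothesis is $F_j=G_j$ for all $j$. Let $s$ be the number of coordinates with $F_j\ne G_j$.

With $H_j=(F_j+G_j)/2$, define
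\begin{equation}\label{eq:signal}
\theta_{jd}=\frac1{d!}\int\He_d\{\Phi^{-1}(H_j)\}\,d(G_j-F_j),\qquad
D_j=\sum_{d\ge2}\theta_{jd}^2,\qquad D=\sum_{j=1}^pD_j.
\end{equation}
These are smooth components in the sense of Neyman (1937), computed from pooled normal scores. Order one is the van der Waerden location contrast, and order two is the scale contrast of Klotz (1962). Orders three and four measure skewness and kurtosis. They are invariant under increasing transformations and require no moments.

Although order one is omitted, $D_j=0$ only if $F_j=G_j$. Indeed, $d(G_j-F_j)/dH_j$ is a bounded function of the standard normal variable $\Phi^{-1}(H_j)$. If $D_j=0$, this function is linear with mean zero, so it vanishes.

\subsection{Filtered scores and the test}

To see the idea, let $r_j$ be a linear residual of $Z_j$, and let $C$ be the covariance matrix of the residuals. A nonconstant distortion of the $j$th normal score stretches $r_j$ locally, which can be seen in $r_j^2$. The squared residuals have covariance $2C\circ C$, so their aggregate noise is governed by $\sum_{j,k}C_{jk}^4$. Correlations of size $n^{-1/2}$ cannot be learned, but they contribute only $p^2/n^2$ to this sum. The task is to remove the larger correlations without removing the signal.

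Set
\[
m=\lceil2^{32}/c_0^2\rceil,\quad T=\lfloor n/\Lambda\rfloor,\quad N=\lfloor n/L^3\rfloor,\quad
p_0=\lfloor n^2/\Lambda^4\rfloor,\quad n_0=\lfloor\eta n/8\rfloor .
\]

\begin{algo}[Fourth-power filter]\label{alg:filter}
The input is an index set $J$ of size $q$ and a stream of vectors $\xi\in\mathbb R^J$.
\begin{enumerate}
\item Set $W=0$ and $A=J$. Draw $h_\star$ uniformly from $\{1,\ldots,m\}$.
\item For each phase $h=1,\ldots,h_\star$, set $\beta_h=2^{h-m}/m$ and $S=I$, and repeat $T$ times:
\begin{enumerate}
\item Put $V=S^{\circ3}/|S|_4^3$ and add $\beta_hq^{3/4}V/T$ to $W$.
\item Put $P=(I+W_A)^{-1}$, padded with zeros outside $A$. For the next $\xi$, put $y=P\xi$ and $\tilde y_j=y_j\one(|y_j|\le L)$.
\item Add $\tilde y\tilde y^\top/T$ to $S$. Delete from $A$ every $j$ with $|y_j|>L$.
\end{enumerate}
\item Return the average $\bar P$ of the $T$ matrices $P$ of the last phase. With $\beta=\beta_{h_\star}$, also return
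\[
J'=\{j\in A:\ |W_{j\cdot}|_{4/3}\le2^9\beta,\ \ |S_{j\cdot}|_4\le2^9/(m\beta)\}.
\]
\end{enumerate}
\end{algo}

Steering a running average by the gradient of a norm is the approachability idea of Blackwell (1956). Resolvent potentials appear in Batson, Spielman and Srivastava (2012). Making a predictor pass a family of checks, instead of estimating its target, is in the spirit of H\'ebert-Johnson et al.\ (2018). We are not aware of an earlier use of these ideas for decorrelation.

Call the first and last $\lfloor\eta n/2\rfloor$ rows the left and right \emph{pools}. Every step below uses rows that have not been used before. Let $\chi(u)$ be $\Phi^{-1}$ applied to the projection of $u$ onto $[1/n,1-1/n]$. The \emph{score map} of a sample sends $x\in\mathbb R^p$ to $(\chi\{\hat K_j(x_j)\})_j$, where $\hat K_j$ is the empirical distribution function of its $j$th coordinate. Define $\psi(r,z;\kappa,v)\in\mathbb H$ as the series
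\begin{equation}\label{eq:psi}
t\longmapsto \cE_t(z)\{(r-t\kappa)^2-v\}.
\end{equation}

\begin{algo}[Filtered scores]\label{alg:scores}
Let $J_0$ be a uniformly random set of $q_0=\min(p,p_0)$ coordinates. Let $\hat\phi$ be the score map of $N$ rows, each taken from a pool chosen by a fair coin. For $l=0,\ldots,\lceil L\rceil-1$, while $J_l\ne\varnothing$, restrict all vectors to $J_l$ and proceed as follows.
\begin{enumerate}
\item Run Algorithm~\ref{alg:filter} on the vectors $\hat\phi(X)$ from left rows, obtaining $\bar P$ and $J'$. Let $\hat r_j(x)$ be $\{\bar P\hat\phi(x)\}_j$ projected onto $[-L,L]$.
\item On $N$ left rows, compute the means $\hat\kappa_j$ of $\hat r_j\hat\phi_j$ and $\hat v_j$ of $\hat r_j^2$.
\item Repeat the following $\lceil6L\rceil$ times in each pool. Form the score map $\hat a$ of $N$ rows. Then average $\min\{1,[\bar P\{\hat\phi(X)-\hat a(X)\}]_j^2\}$ over $N$ further rows of that pool.
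\item Let $J_l^\star$ consist of those $j\in J'$ for which $\hat\kappa_j\ge c_0/8$ and all averages in Step~3 are at most $\Lambda/n$. Put $J_{l+1}=J_l\setminus J_l^\star$, and for $j\in J_l^\star$ put
\[
\psi_j(x)=\psi\{\hat r_j(x),\hat\phi_j(x_j);\hat\kappa_j,\hat v_j\},\qquad \Psi_j=2^{l/2}\psi_j .
\]
\end{enumerate}
For all other coordinates put $\Psi_j=0$. The output is $\Psi:\mathbb R^p\to\mathbb H^p$.
\end{algo}

For the dense component at level $\alpha$, let $M=\lceil\log_2(4/\alpha)\rceil$. Take $M$ blocks of $\lfloor n_0/M\rfloor$ rows from each pool. Let $\Delta_k$ be the mean of $\Psi$ on the $k$th right block minus its mean on the $k$th left block.

For the sparse component, define the metric
\[
\hh(F,G)=\sup_x\max\Bigl\{\bigl|\sqrt{F(x)}-\sqrt{G(x)}\bigr|,\ \bigl|\sqrt{1-F(x)}-\sqrt{1-G(x)}\bigr|\Bigr\}.
\]
Let $\hat F_j,\hat G_j$ be the empirical distribution functions of $n_0$ left and $n_0$ right rows, and put
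\[
S_{\max}=\max_{j\le p}\hh(\hat F_j,\hat G_j),\qquad
\lambda_0=n_0^{-1/2}\bigl\{1+\sqrt{\log(16n^2p/\alpha)}\bigr\}.
\]
The test rejects if
\begin{equation}\label{eq:test}
S_{\max}>2\lambda_0\qquad\text{or}\qquad \min_{k\ne k'}\langle\Delta_k,\Delta_{k'}\rangle>0 .
\end{equation}
Inner products of independent contrasts avoid estimating a trace, as in Chen and Qin (2010).

The test depends on the data only through the ranks within coordinates. It needs polynomially many matrix operations and evaluations of rapidly convergent series. Algorithm~\ref{alg:scores} uses $O(n/L)$ rows, so the pools suffice for large $n$. If they do not suffice, the test does not reject.

\subsection{Level and power}

\begin{theorem}[Finite-sample level]\label{thm:level}
If the rows are independent and identically distributed with continuous margins and an arbitrary copula, then \eqref{eq:test} rejects with probability at most $\alpha$.
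\end{theorem}

Define
\[
\rho_{n,p,s}=\min\Bigl\{\frac{s\log n}{n},\ \frac{\sqrt p}{n}+\frac{\Lambda^2p}{n^2}\Bigr\}.
\]

\begin{theorem}[Power without weak dependence]\label{thm:power}
Fix $\alpha,\epsilon\in(0,1)$. There are $C_\star$ and $n_\star$, depending only on $(\eta,c_0,a_+,\alpha,\epsilon)$, with the following property. If Assumption~\ref{ass:model} holds, $n\ge n_\star$, $s\ge1$ and $D\ge C_\star\rho_{n,p,s}$, then \eqref{eq:test} rejects with probability at least $1-\epsilon$.
\end{theorem}

For $p\le n^2/\Lambda^4$, a total discrepancy of order $\sqrt p/n$ therefore suffices, with no logarithmic loss. The theorem also covers mean shifts outside the Gaussian family.

\begin{corollary}[Non-Gaussian mean shifts]\label{cor:shift}
Let $F$ be a fixed non-normal distribution with a positive, absolutely continuous density and finite Fisher information for location. If $F_j=F$ and $G_j=F(\cdot-\delta_j)$ with $|\delta_j|\le1$, then $D\ge c_F|\delta|^2$ for some $c_F>0$. Hence, under Assumption~\ref{ass:model} with $p\le n^2/\Lambda^4$, the power tends to one whenever $n|\delta|^2/\sqrt p\to\infty$.
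\end{corollary}

\subsection{Single change-point estimation}

If $S_{\max}>4\lambda_0$, let $(j,x)$ attain $S_{\max}$ and put $Y_i=\one(X_{ij}\le x)$. Otherwise put $Y_i=\langle\Delta_1,\Psi(X_i)\rangle$. Let $\mathcal I$ index the rows between the two pools, let $\bar Y$ be the mean over $\mathcal I$, and define
\[
\hat\tau=\operatorname*{arg\,max}_{k\in\mathcal I}\Bigl|\sum_{i\in\mathcal I,\ i\le k}(Y_i-\bar Y)\Bigr| .
\]

\begin{theorem}[Consistent localization]\label{thm:location}
Under Assumption~\ref{ass:model}, if $s\ge1$ and $D/\rho_{n,p,s}\to\infty$, then $(\hat\tau-\tau^\star)/n\to0$ in probability.
\end{theorem}

\section{Minimax lower bounds}\label{sec:lower}

Let $\mathcal R(s,\rho)$ be the infimum, over all tests, of the largest type~I error plus the largest type~II error under Assumption~\ref{ass:model}. The alternatives have at most $s$ changed margins and $D\ge\rho$. Tests need not be based on ranks.

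\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\epsilon\in(0,1)$. There is $c>0$ such that, for large $n$ and $1\le s\le p\le n^{a_+}$,
\[
\mathcal R\Bigl(s,\ \frac{cs}{n}\log\Bigl(1+\frac{\sqrt p}{s}\Bigr)\Bigr)\ge1-\epsilon,
\qquad
\mathcal R\Bigl(p,\ \frac{cp}{n^2}\Bigr)\ge1-\epsilon .
\]
The first bound holds even if $R=I$ is known.
\end{theorem}

Put $\rho^\star(s)=\inf\{\rho>0:\mathcal R(s,\rho)\le1/2\}$. Theorems~\ref{thm:level}, \ref{thm:power} and \ref{thm:lower} give the following rates.

\begin{corollary}[Minimax rates]\label{cor:rates}
Let $p=\lfloor n^a\rfloor$ with fixed $0<a\le a_+$. Then
\[
\begin{aligned}
\rho^\star(s)&\asymp s\log p/n &&\text{if } s\le p^b \text{ for a fixed } b<1/2,\\
\rho^\star(s)&\asymp \sqrt p/n &&\text{if } s\ge\sqrt p \text{ and } a<2,\\
\rho^\star(p)&=p\,n^{-2+o(1)} &&\text{if } a\ge2 .
\end{aligned}
\]
The first two rates are the same as when $R=I$ is known.
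\end{corollary}

Three features of the formulation cannot simply be dropped.

\begin{proposition}[Necessity of the restrictions]\label{prop:necessity}
For each $\epsilon\in(0,1)$ there is $c>0$ such that $\mathcal R(p,cp/n)\ge1-\epsilon$ for large $n$, after any one of the following modifications:
\begin{enumerate}[label=(\alph*)]
\item the terms $\theta_{j1}^2$ are included in $D$;
\item the correlation matrix may change at $\tau^\star$, while remaining $\succeq c_0I$;
\item the condition $R\succeq c_0I$ is removed.
\end{enumerate}
\end{proposition}

By part~(b), no guarantee in terms of $D$ that is uniform over the two copulas can improve on $p/n$. The gain in Theorem~\ref{thm:power} comes from using the stability of the dependence.

\section{Conclusion}\label{sec:conclusion}

Under a common Gaussian copula with eigenvalues bounded below, unknown dependence does not change the dense detection rate for scale and shape when $p=n^a$, $a<2$. Beyond $n^2$ the rate is $p\,n^{-2+o(1)}$.

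The results concern rates. The constants are very large and the procedure splits the sample many times, so we make no claim about moderate samples. The discrepancy $D$ gives little weight to high-order components, and we have not obtained the same rates for the weighted Jensen gap of Zhao and Feng (2026). A logarithmic gap remains just below $s=\sqrt p$, and intermediate sparsities are open when $p\gg n^2$. Power under non-Gaussian copulas or serial dependence is also open.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41.
\item Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6.
\item Cai, L., Xu, M. and Zhou, Z. (2026). Distributional change point analysis: high dimensionality, nonstationary dependence, and computational constraints. arXiv:2611.22422.
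\item Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. \emph{J. R. Stat. Soc. B} 76.
\item Chakraborty, S. and Zhang, X. (2021). High-dimensional change-point detection using generalized homogeneity metrics. arXiv:2105.08976.
\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38.
\item Chen, X., Fan, Y. and Tsyrennikov, V. (2006). Efficient estimation of semiparametric multivariate copula models. \emph{J. Amer. Statist. Assoc.} 101.
\item Choudhury, J. R. and Xie, Y. (2026). High-dimensional robust change-point detection via angular kernel statistics. arXiv:2605.25855.
\item Dandl, S. and Hothorn, T. (2025). Nonparanormal adjusted marginal inference. arXiv:2503.01657.
\item Enikeeva, F. and Harchaoui, Z. (2019). High-dimensional change-point detection under sparse alternatives. \emph{Ann. Statist.} 47.
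\item Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.} 38.
\item H\'ebert-Johnson, \'U., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. \emph{Proc. ICML}.
\item Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Klotz, J. (1962). Nonparametric tests for scale. \emph{Ann. Math. Statist.} 33.
\item Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.
\item Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49; arXiv:1907.10012.
\item Matteson, D. S. and James, N. A. (2014). A nonparametric approach for multiple change point analysis of multivariate data. \emph{J. Amer. Statist. Assoc.} 109.
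\item Neyman, J. (1937). Smooth test for goodness of fit. \emph{Skand. Aktuarietidskr.} 20.
\item Page, E. S. (1954). Continuous inspection schemes. \emph{Biometrika} 41.
\item Pettitt, A. N. (1979). A non-parametric approach to the change-point problem. \emph{Appl. Statist.} 28.
\item von Rosen, D. (1988). Moments for the inverted Wishart distribution. \emph{Scand. J. Statist.} 15.
\item Wu, W. B. (2026). Gaussian quadratic calibration for Euclidean MOSUM under strong cross-sectional dependence. arXiv:2612.02796.
\item Zhang, J. (2006). Powerful two-sample tests based on the likelihood ratio. \emph{Technometrics} 48.
\item Zhao, P. and Feng, L. (2026). Nonparametric change-point detection and inference for high-dimensional distributions. arXiv:2609.14380.
\end{list}

\appendix

\section{Marginal approximations}\label{app:margins}

In this appendix we drop the coordinate index and take $|t|=1$. Put
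\[
\underline u=\min(u,1-u),\qquad \lambda=L^3/\sqrt n,\qquad \mathcal M(t)=\sum_{d\ge1}\theta_dt^d .
\]
We use the bounds $(\Phi^{-1})'(u)\le C/\underline u$ and $|\cE_t(z)|\le Ce^{|z|}$. From the definitions,
\begin{equation}\label{eq:FG}
|F-G|\le2\min\{\underline H,\ \hh(F,G)\,\underline H^{1/2}\}.
\end{equation}
Integration by parts, whose boundary terms vanish by \eqref{eq:FG}, gives
\begin{equation}\label{eq:parts}
\mathcal M(t)=t\int k_t\,dH,\qquad k_t=(F-G)\frac{\cE_t(\Phi^{-1}H)}{\varphi(\Phi^{-1}H)} .
\end{equation}

\begin{lemma}[Elementary bounds]\label{lem:elementary}
Let $F,G$ be continuous.
\begin{enumerate}[label=(\alph*)]
\item The empirical distribution function $\hat F$ of $k$ draws from $F$ satisfies
$\Pp\{\hh(\hat F,F)>x+k^{-1/2}\}\le4ke^{-kx^2}$.
\item If $K$ is a distribution function, $\hh(K,F)\le2\lambda$ and $X\sim F$, then
$\E[\chi\{K(X)\}-\Phi^{-1}\{F(X)\}]^2\lessapprox1/n$.
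\item $\sum_{d\ge2}\theta_d^2\le C\,\hh(F,G)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Bernoulli relative entropy dominates squared Hellinger distance. By Chernoff's bound, each of the four one-sided deviations in $\hh$ at a fixed point exceeds $x$ with probability at most $e^{-kx^2}$. Apply this at the quantiles $F^{-1}(i/k)$ and use monotonicity. Between consecutive quantiles, $\sqrt F$ and $\sqrt{1-F}$ vary by at most $k^{-1/2}$.

(b) Let $u=F(X)$. If $\underline u\ge16\lambda^2$, then $\underline{K(X)}\ge\underline u/4>1/n$ and $|K(X)-u|\le C\lambda\sqrt{\underline u}$. The squared error is then at most $C\lambda^2/\underline u$, which integrates to $O(\lambda^2L)$. The remaining event has probability at most $32\lambda^2$ and also contributes $O(\lambda^2L)$.

(c) By \eqref{eq:FG} and \eqref{eq:parts}, $|\mathcal M(t)|\le C\,\hh(F,G)\int\Phi(-|z|)^{1/2}e^{|z|}\,dz$.
\end{proof}

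Let $\hat H$ be the empirical distribution function of $N$ draws from $H$. Define
\begin{equation}\label{eq:xi}
\xi^1(z)=\chi[\hat H\{F^{-1}\Phi(z)\}],\quad
\xi^2(z)=\chi[\hat H\{G^{-1}\Phi(z)\}],\quad
b(t)=\int(\xi^2-\xi^1)\,\cE_t\,d\Phi .
\end{equation}

\begin{lemma}[Estimated scores retain the discrepancy]\label{lem:link}
If $\hh(F,G)\le\lambda$, then
\[
\E\bigl[\|tb-\mathcal M\|^2\,\one\{\hh(\hat H,H)\le\lambda\}\bigr]\lessapprox n^{-2}.
\]
\end{lemma}

\begin{proof}
Let $x_1<\cdots<x_N$ be the ordered draws. Put $u_i=H(x_i)$ and $w_i=\chi(i/N)-\chi\{(i-1)/N\}$. Since $\chi\{\hat H(x)\}=\chi(0)+\sum_iw_i\one(x\ge x_i)$,
\[
b(t)=\sum_{i=1}^Nw_i\int_{G(x_i)}^{F(x_i)}\cE_t\{\Phi^{-1}(v)\}\,dv .
\]
Work on the event $\hh(\hat H,H)\le\lambda$, and put $u_0=16\lambda^2$.

If $\underline u_i<u_0$, the range of integration lies within $2u_0$ of $0$ or $1$, so the integral is $\lessapprox\lambda^2$ in modulus. As $\sum_iw_i\le C\sqrt L$, these terms total $\lessapprox\lambda^2$.

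If $\underline u_i\ge u_0$, the numbers $F(x_i)$, $G(x_i)$, $i/N$ and $(i-1)/N$ all lie within $\frac94\lambda\underline u_i^{1/2}\le\frac9{16}\underline u_i$ of $u_i$. The logarithmic derivatives of $\cE_t\{\Phi^{-1}(v)\}$ and $(\Phi^{-1})'(v)$ are $O(1/\underline v)$. Hence the $i$th term equals
\[
N^{-1}k_t(x_i)\{1+O(\lambda\underline u_i^{-1/2})\},\qquad\text{with }|k_t(x_i)|\lessapprox\lambda\underline u_i^{-1/2}.
\]
Because $N\underline u_i\asymp\min(i,N-i)$, the errors total $\lessapprox\lambda^2$.

It remains to consider $N^{-1}\sum_ik_t(x_i)\one(\underline u_i\ge u_0)$. Unconditionally, this is an average of independent variables, with variance $\lessapprox N^{-1}\lambda^2\int_{u_0}^{1/2}du/u\lessapprox n^{-2}$. By \eqref{eq:FG}, its mean differs from $\int k_t\,dH$ by $\lessapprox\lambda^2$. Apply \eqref{eq:parts} and average over $|t|=1$.
\end{proof}

\section{The fourth-power filter}\label{app:filter}

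We use the Schur product theorem in the form
\[
0\preceq A\preceq A',\quad 0\preceq B\preceq B'\quad\Longrightarrow\quad 0\preceq A\circ B\preceq A'\circ B'.
\]
The Frobenius and operator norms are monotone on the semidefinite cone.

\begin{lemma}[Decorrelation]\label{lem:filter}
Let $q\le p_0$ and $Z\sim N_q(0,R)$ for any correlation matrix $R$. Let $\xi_j$ be a function of $Z_j$, with $\max_j\E(\xi_j-Z_j)^2\lessapprox1/n$. Run Algorithm~\ref{alg:filter} on independent copies of $\xi$. Given its output, put
\[
\sigma_j=\E\xi_jZ_j,\qquad r=\bar P(\sigma\circ Z),\qquad C=\operatorname{Cov}(r),\qquad Q=I-\bar P .
\]
Then $0\preceq\bar P\preceq I$ and $\E|J\setminus J'|\le\{1/64+o(1)\}q$. With probability $1-O(1/\Lambda)$,
\begin{align}
\|(C\circ C)_{J'}\|_F&\le C_1\sqrt q, & \max_{j\in J'}C_{jj}&\le C_1,\label{eq:noise}\\
\|(Q^2\circ C)_{J'}\|_{\mathrm{op}}&\le (c_0/64)^2, & \max_{j\in J'}Q_{jj}&\le1/4,\label{eq:distortion}
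\end{align}
where $C_1$ depends only on $m$.
\end{lemma}

\begin{proof}
The matrices $S,V,W$ are positive semidefinite, so $0\preceq P\preceq I$. Imagine that all $m$ phases are run and that the output is read after phase $h_\star$. Index the steps by $i$, and let $\E_i$ and $\Pp_i$ be conditional on the history before the $i$th vector is drawn. Put
\[
\Gamma=\E\xi\xi^\top,\qquad c_{ij}=(P_i\Gamma P_i)_{jj},\qquad
\pi_{ij}=\Pp_i(|y_{ij}|>L),\qquad u_i=y_i-\tilde y_i .
\]
Write $\xi=\sigma\circ Z+e$. Since $\E(Z_k\mid Z_j)=R_{jk}Z_j$, each $e_j$ is orthogonal to every $Z_k$. Also $\E|e|^2\lessapprox q/n$.

\emph{Step 1: a potential.}
The quantity $\tr(P\Gamma)$ starts at $\tr\Gamma\le2q$ and is nonnegative. Suppose that adding $B\succeq0$ to $W$ changes $P^-$ to $P$. On $A$,
\[
P^-=(P^{-1}-B_A)^{-1}\succeq P+PB_AP .
\]
Deleting a set $E$ lowers $P$ by $P_{\cdot E}(P_E)^{-1}P_{E\cdot}\succeq P_{\cdot E}P_{E\cdot}$, by the Schur complement formula. Thus the potential never increases. Let $\delta_h$ be its decrease in phase $h$. Pathwise,
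\begin{equation}\label{eq:potential}
\frac{\beta_hq^{3/4}}T\sum_{i\text{ in phase }h}\langle V_i,P_i\Gamma P_i\rangle\le\delta_h,\qquad
\sum_h\delta_h\le2q,\qquad
\sum_{i,j}c_{ij}\one(|y_{ij}|>L)\le2q .
\end{equation}

\emph{Step 2: deletions and truncation.}
The variable $y_{ij}-(P_ie)_j$ is conditionally centered Gaussian, with variance at most $c_{ij}$. For a standard normal $g$ and any event $E$,
\begin{equation}\label{eq:gausstail}
\E(g^2\one_E)\le L^2\Pp(E)+n^{-2}.
\end{equation}
Hence
\[
\E_iu_{ij}^2\le2c_{ij}(L^2\pi_{ij}+n^{-2})+2\E_i(P_ie)_j^2 .
\]
By \eqref{eq:potential}, $\E\sum_{i,j}c_{ij}\pi_{ij}\le2q$. Moreover $\sum_jc_{ij}\le2q$ and $|P_ie|\le|e|$. Therefore
\begin{equation}\label{eq:trunc}
\sum_i\E|u_i|^2\lessapprox q .
\end{equation}

By \eqref{eq:potential}, at most $2q/\sqrt L$ deletions occur with $c_{ij}>\sqrt L$. Any other deletion requires either the Gaussian part or $(P_ie)_j$ to exceed $L/2$ in modulus. The expected number of these deletions is at most
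\[
2mTq\,e^{-L^{3/2}/8}+4mT\,\E|e|^2/L^2=o(q).
\]
So the expected total number of deletions is $o(q)$.

\emph{Step 3: the entrywise norms.}
At all times $|S|_4\ge q^{1/4}$ and $|S|_\infty\le1+L^2$. Consequently
\[
|V|_{4/3}=1,\qquad
\|V\|_{\mathrm{op}}\le\frac{|S|_6^3}{|S|_4^3}\le\frac{|S|_\infty}{|S|_4}\lessapprox q^{-1/4}.
\]
The matrix $V$ is the gradient of $|\cdot|_4$ at $S$. The second derivative of $|\cdot|_4^2$ in a direction $B$ is at most $6|B|_4^2$, so
\[
|S+B|_4\le|S|_4+\langle V,B\rangle+\frac{3|B|_4^2}{2|S|_4}.
\]
Apply this with $B=\tilde y\tilde y^\top/T$, for which $|B|_4^2\le qL^4/T^2$, and use
\[
\tilde y^\top V\tilde y\le2y^\top Vy+2\|V\|_{\mathrm{op}}|u|^2 .
\]
Summing over phase $h$ and applying \eqref{eq:potential} and \eqref{eq:trunc}, we find that its final matrix $S$ satisfies
\[
\E|S|_4\le q^{1/4}+\frac{2\E\delta_h}{\beta_hq^{3/4}}+e^{C\sqrt L}\frac{q^{3/4}}T
\le2q^{1/4}+\frac{2\E\delta_h}{\beta_hq^{3/4}} .
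\]
The last inequality uses $\sqrt q/T\le2/\Lambda$. Multiply by $\beta_h\le1/m$ and average over $h$. At the output,
\[
\E(\beta|S|_4)\le6q^{1/4}/m,\qquad |W|_{4/3}\le\sum_{h\le h_\star}\beta_hq^{3/4}\le2\beta q^{3/4}.
\]
Put $K=2^9$ and $x=m\beta|S|_4/(Kq^{1/4})$. The fraction of rows of $W$ violating the bound in $J'$ is at most $(2/K)^{4/3}\le2/K$. The fraction of rows of $S$ violating theirs is at most $\min(1,x^4)\le x$, and $\E x\le6/K$. With Step~2, this proves the bound on $\E|J\setminus J'|$.

\emph{Step 4: passage to the Gaussian covariance.}
From now on, sums over $i$ refer to phase $h_\star$. Put
\[
S'=I+T^{-1}\sum_i\E_i\tilde y_i\tilde y_i^\top .
\]
By Azuma's inequality, $|S'-S|_\infty\le L^3/\sqrt T$ except with probability $2q^2e^{-L^2/8}$. Since $q^{1/4}L^3/\sqrt T\le1\le K/(m\beta)$, we then have
\begin{equation}\label{eq:rows}
|S'_{j\cdot}|_4\le2K/(m\beta)\qquad(j\in J').
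\end{equation}

We claim that $C\preceq2S'$ with probability $1-O(1/\Lambda)$. Freeze the matrices $P_i$, and regard $y_i,\tilde y_i,u_i$ as functions of one new vector $Z$. Let $\Pi$ be the $L^2$ projection onto the span of its coordinates. Since $\Pi\xi=\sigma\circ Z$,
\[
r=\Pi\Bigl(T^{-1}\sum_i\tilde y_i\Bigr)+\Pi\Bigl(T^{-1}\sum_iu_i\Bigr).
\]
By Jensen's inequality, $C\preceq2(S'-I)+2U$, where $U$ is the covariance matrix of the second term. It suffices to show that $\tr U\le1$.

The variable $u_{ij}$ is supported on an event of probability $\pi_{ij}$. Pairing it with standard normal variables in the span and using \eqref{eq:gausstail} gives
\[
\|\Pi u_{ij}\|_{L^2}\le\|u_{ij}\|_{L^2}(L^2\pi_{ij}+n^{-2})^{1/2}.
\]
The process $\one(j\text{ survives step }i)\exp(\sum_{i'\le i}\pi_{i'j})$ is a supermartingale, and $\pi_{ij}=0$ after $j$ is deleted. Hence $\sum_i\pi_{ij}\le L^2$ for all $j$, except with probability $qe^{1-L^2}$. On that event, Cauchy--Schwarz yields
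\[
\tr U\le\frac{L^4+1}{T^2}\sum_i\E_i|u_i|^2 .
\]
By \eqref{eq:trunc}, the right side has expectation $\lessapprox q/T^2\le4\Lambda^{-2}$. Markov's inequality proves the claim.

\emph{Step 5: conclusion.}
We have $C\circ C\preceq4S'\circ S'$ and $m\beta\ge2^{-m}$, so \eqref{eq:rows} gives \eqref{eq:noise}.

At each step, $(I-P_i)_A\preceq W_A$. The matrix $W$ increases, and $J'$ is contained in every active set. Thus, for the final $W$,
\[
(Q^2)_{J'}\preceq Q_{J'}\preceq W_{J'} .
\]
In particular $Q_{jj}\le K\beta\le1/4$ on $J'$. The operator norm of a symmetric matrix is at most its largest absolute row sum. H\"older's inequality therefore gives
\[
\|(Q^2\circ C)_{J'}\|_{\mathrm{op}}\le2\|(W\circ S')_{J'}\|_{\mathrm{op}}
\le2\max_{j\in J'}|W_{j\cdot}|_{4/3}|S'_{j\cdot}|_4\le\frac{4K^2}m\le\Bigl(\frac{c_0}{64}\Bigr)^2 .\qedhere
\]
\end{proof}

\section{Mean and covariance of the filtered scores}\label{app:scores}

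Throughout this appendix, Assumption~\ref{ass:model} holds. We condition on $J_0$ and on the sample defining $\hat\phi$, whose marginal empirical distribution functions are $\hat H_j$. We suppose that
\begin{equation}\label{eq:local}
\hh(F_j,G_j)\le\lambda,\qquad \hh(\hat H_j,H_j)\le\lambda\qquad(j\in J_0).
\end{equation}
Define $\xi_j^1,\xi_j^2,b_j$ by \eqref{eq:xi}. Represent a left and a right row through the same latent vector $Z$, so that their scores are $\xi^\nu=(\xi_j^\nu(Z_j))_j$ for $\nu=1,2$. By Lemma~\ref{lem:elementary}(b),
\begin{equation}\label{eq:scoreerror}
\E(\xi_j^\nu-Z_j)^2\lessapprox1/n,\qquad \|b_j'\|^2\le C\,\E(\xi_j^2-\xi_j^1)^2\lessapprox1/n,
\end{equation}
where $b_j'$ is the derivative in $t$. Write $\psi_j^\nu$ for $\psi_j$ evaluated at the two rows.

\begin{lemma}[One stage]\label{lem:stage}
Condition also on the stages before stage $l$. Put $J=J_l$, $J^\star=J_l^\star$ and $q=|J|$. Then $\E|J\setminus J^\star|\le q/16$ for large $n$. With probability $1-O(1/\Lambda)$ over the rows used in the stage, the following hold, with expectations taken over $Z$.
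\begin{enumerate}[label=(\alph*)]
\item The second-moment operator of $\psi^\nu_{J^\star}$ has Hilbert--Schmidt norm at most $C\sqrt q$, for $\nu=1,2$.
\item With $\mu_j=\E(\psi_j^2-\psi_j^1)$,
\[
\|\mu_{J^\star}\|\ge\frac{c_0}4\|b'_{J^\star}\|-\frac{c_0}{32}\|b'_J\|-\varepsilon_l,
\qquad \varepsilon_l^2\lessapprox\frac{\Lambda q}{n^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:filter} to $\xi^1$, use its notation, and work on its event. Put $\kappa_{jk}=\operatorname{Cov}(r_j,Z_k)$, $\kappa_j=\kappa_{jj}$ and $v_j=C_{jj}$.

\emph{Step 1: interference between coordinates.}
For $a\ge0$, let $O_a$ be the $J'\times J$ matrix with entries $Q_{jk}\kappa_{jk}R_{jk}^a$. In the tensor powers of $L^2$,
\[
\kappa_{jk}R_{jk}^a=\langle r_j\otimes Z_j^{\otimes a},\,Z_k^{\otimes(a+1)}\rangle,
\]
and the second tensor has norm one. For $x\in\mathbb R^{J'}$, Cauchy--Schwarz gives
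\[
|O_a^\top x|^2\le\sum_k\Bigl\|\sum_jx_jQ_{jk}\,r_j\otimes Z_j^{\otimes a}\Bigr\|^2
=x^\top(Q^2\circ C\circ R^{\circ a})_{J'}\,x .
\]
Since $R^{\circ a}$ is a correlation matrix, the Schur product theorem and \eqref{eq:distortion} imply
\begin{equation}\label{eq:interference}
\|O_a\|_{\mathrm{op}}\le c_0/64\qquad(a\ge0).
\end{equation}

\emph{Step 2: estimation errors and the size of $J^\star$.}
For $j\in J'$, define
\[
w_j=(r_j,Z_j),\qquad w_j^\nu=((\bar P\xi^\nu)_j,\xi_j^\nu),
\]
\[
\zeta_j=|w_j^1-w_j|+|w_j^2-w_j|+|\hat\kappa_j-\kappa_j|+|\hat v_j-v_j| .
\]
Since $\bar P$ is a contraction, \eqref{eq:scoreerror} gives $\sum_j\E|w_j^\nu-w_j|^2\lessapprox q/n$. Since $v_j\le C_1$, projecting $r_j$ onto $[-L,L]$ changes it by at most $1/n$ in $L^2$. Hoeffding's inequality then shows that, except with probability $O(1/n)$,
\[
|\hat\kappa_j-\kappa_j|+|\hat v_j-v_j|\lessapprox n^{-1/2}+(\E|w_j^1-w_j|^2)^{1/2}\qquad(j\in J').
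\]
Hence
\begin{equation}\label{eq:zeta}
\sum_{j\in J'}\E\zeta_j^2\lessapprox q/n .
\end{equation}

Take covariances with $r_j$ in the identity $\sigma_jZ_j=r_j+\{Q(\sigma\circ Z)\}_j$. This gives
\[
\sigma_j\kappa_j=v_j+(O_0\sigma)_j .
\]
Here $\sigma_j=1+o(1)$ uniformly, and $R\succeq c_0I$ gives $v_j\ge c_0\sigma_j^2(1-Q_{jj})^2\ge c_0/2$. By \eqref{eq:interference}, at most $q/128$ indices have $|(O_0\sigma)_j|>c_0/4$. By \eqref{eq:zeta}, at most $\{1/128+o(1)\}q$ indices in $J'$ therefore have $\hat\kappa_j<c_0/8$.

In each repetition of Step~3 of Algorithm~\ref{alg:scores}, the averages summed over $j$ have expectation at most $\E|\hat\phi(X)-\hat a(X)|^2$. This is $\lessapprox q/n$ by Lemma~\ref{lem:elementary}(a) and (b). By Markov's inequality, the expected number of indices lost in that step is $\lessapprox q/\Lambda=o(q)$. Altogether,
\[
\E|J\setminus J^\star|\le\{1/64+1/128+o(1)\}q\le q/16 .
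\]

\emph{Step 3: what the repeated checks certify.}
For vector-valued functions of $Z$, define the pseudometric
\[
\varrho_j(f,g)=\bigl(\E\min\{1,[\bar P(f-g)]_j^2\}\bigr)^{1/2}.
\]
As a function of the latent vector, a score map $\hat a$ applied to a row of its own pool has coordinates
\[
z_k\longmapsto\chi\Bigl\{N^{-1}\sum_i\one(Z_{ik}\le z_k)\Bigr\}.
\]
This random function has the same law in both pools, because the copula is common.

Suppose that $\varrho_j(\xi^1,\xi^2)^2>16\Lambda/n$. Every function is then at squared distance more than $4\Lambda/n$ from $\xi^1$ or from $\xi^2$. So for one of the two pools, $\varrho_j(\xi^\nu,\hat a)^2>4\Lambda/n$ with probability at least $1/2$. In that case the empirical average exceeds $\Lambda/n$ with probability $1-o(1)$, since $N\Lambda/n\to\infty$. All repetitions are thus passed with probability at most $(3/5)^{6L}\le n^{-3}$. A union bound and \eqref{eq:scoreerror} show that, except with probability $1/n$,
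\begin{equation}\label{eq:certified}
\E\min\{1,|w_j^2-w_j^1|^2\}\lessapprox\Lambda/n\qquad(j\in J^\star).
\end{equation}

\emph{Step 4: linearization.}
Let $\psi_j^0=\psi(r_j,Z_j;\kappa_j,v_j)$, and let $\nabla\psi_j^0$ be the gradient in $(r,z)$ at that point. On the set $|r|\le L$, $|z|\le10\sqrt L$, $|\kappa|,|v|\le L^2$, the map $\psi$ and its first two derivatives have norm $\lessapprox1$. On the event $|r_j|\le L-1$, $|Z_j|\le10\sqrt L$, it follows that
\begin{align}
\|\psi_j^\nu-\psi_j^0\|&\lessapprox\zeta_j,\label{eq:first}\\
\|\psi_j^2-\psi_j^1-\nabla\psi_j^0\cdot(w_j^2-w_j^1)\|&\lessapprox\zeta_j\min\{1,|w_j^2-w_j^1|\}.\label{eq:second}
\end{align}
To verify \eqref{eq:second}, consider two cases. If $\zeta_j\le1$, the projection onto $[-L,L]$ is inactive and Taylor's theorem applies. If $\zeta_j>1$, the left side is $\lessapprox|w_j^2-w_j^1|$ by the Lipschitz bound. This suffices because $|w_j^2-w_j^1|\le\zeta_j$.

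The complementary event has probability at most $n^{-40}$. The variables $\psi_j^0$ and $\nabla\psi_j^0$ have bounded moments of every order. Also $\|\psi_j^\nu\|\lessapprox1$ and $|w_j^2-w_j^1|\lessapprox n$. Hence that event is negligible in all the expectations below.

\emph{Step 5: proof of (a).}
Define
\[
\mathcal G(t,x)=\exp\{tZ_j+xr_j-\tfrac12\operatorname{Var}(tZ_j+xr_j)\},
\]
extended analytically in $t$. By \eqref{eq:psi}, $\psi_j^0=\partial_x^2\mathcal G(t,0)$. Its coefficient of $t^a$ is the Wick product ${:}r_j^2Z_j^a{:}/a!$.

Wick products of different degrees are orthogonal. A linear combination of those of degree $d$ has second moment $d!$ times the squared norm of the corresponding symmetrized tensor (Janson, 1997, Chapters~3--4). Symmetrization is a contraction, so the coefficients of $t^a$ have covariance matrix
\[
\preceq\frac{(a+2)!}{a!^2}\,(C\circ C\circ R^{\circ a})_{J^\star}.
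\]
By \eqref{eq:noise}, the second-moment operator of $\psi^0_{J^\star}$ has Hilbert--Schmidt norm $O(\sqrt q)$. By \eqref{eq:zeta} and \eqref{eq:first}, that of $\psi^\nu_{J^\star}-\psi^0_{J^\star}$ has trace $\lessapprox q/n$, which is $o(\sqrt q)$. The operator of $\psi^\nu_{J^\star}$ is at most twice the sum of these two. This proves (a).

\emph{Step 6: proof of (b).}
We have
\[
\partial_z\psi_j^0=t\,\partial_x^2\mathcal G(t,0),\qquad
\partial_r\psi_j^0=2\,\partial_x\mathcal G(t,0),\qquad
\E\{\mathcal G(t,x)\mid Z_k\}=\cE_{tR_{jk}+x\kappa_{jk}}(Z_k).
\]
Therefore
\[
\ell_j(t):=\E\{\nabla\psi_j^0\cdot(w_j^2-w_j^1)\}
=\kappa_j^2\,t\,b_j''(t)+2\sum_{k\in J}\bar P_{jk}\kappa_{jk}\,b_k'(tR_{jk}).
\]
By \eqref{eq:second}, Cauchy--Schwarz, \eqref{eq:zeta} and \eqref{eq:certified},
\[
\|\mu_{J^\star}-\ell_{J^\star}\|^2\lessapprox\Lambda q/n^2 .
\]
Write $b_k'(t)=\sum_ab_k^{(a)}t^a$. As $\bar P=I-Q$, the coefficient of $t^a$ in $\ell_j$ is
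\[
(a\kappa_j^2+2\kappa_j)\,b_j^{(a)}-2(O_ab^{(a)})_j .
\]
Replacing $2\kappa_j$ by $2\hat\kappa_j$ causes a total squared error $\lessapprox q/n^2$, by \eqref{eq:scoreerror} and \eqref{eq:zeta}. The diagonal multiplier is then at least $c_0/4$ on $J^\star$. Now \eqref{eq:interference} and the triangle inequality prove (b).
\end{proof}

\section{Level, power, and localization}\label{app:power}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
By Lemma~\ref{lem:elementary}(a), except with probability $\alpha/(2n)$,
\begin{equation}\label{eq:maxevent}
\max_j\hh(\hat F_j,F_j)\le\lambda_0,\qquad \max_j\hh(\hat G_j,G_j)\le\lambda_0 .
\end{equation}
Under the null, this implies $S_{\max}\le2\lambda_0$.

Given $\Psi$, the contrasts $\Delta_k$ are independent and symmetric. Among the $2^M$ sign patterns applied to them, at most two make all pairwise inner products positive. The dense component thus rejects with probability at most $2^{1-M}\le\alpha/2$.
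\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
If $\max_j\hh(F_j,G_j)>6\lambda_0$, the test rejects on \eqref{eq:maxevent}. Suppose from now on that $\max_j\hh(F_j,G_j)\le6\lambda_0$. Lemma~\ref{lem:elementary}(c) gives $D_j\le CL/n$, so $D\le CsL/n$. For large $C_\star$, the signal condition therefore forces
\[
D\ge C_\star\Bigl(\frac{\sqrt p}n+\frac{\Lambda^2p}{n^2}\Bigr).
\]

Put $D^0=\sum_{j\in J_0}D_j$. If $p\le p_0$, then $D^0=D$. Otherwise,
\[
\E D^0=\frac{p_0D}p\ge\frac{C_\star\sqrt{p_0}}{2n},\qquad
\operatorname{Var}(D^0)\le\frac{CL}n\,\E D^0=o\{(\E D^0)^2\}.
\]
In both cases, $D^0\ge C_\star\sqrt{q_0}/(4n)$ with probability $1-o(1)$.

Condition \eqref{eq:local} holds with probability $1-o(1)$, by Lemma~\ref{lem:elementary}(a). Given it, Lemma~\ref{lem:stage} gives $\E|J_l|\le16^{-l}q_0$. With probability $1-o(1)$, the conclusions of that lemma hold at every stage, and the sets $J_l^\star$ partition $J_0$. Then
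\[
\sum_l2^l\|b'_{J_l}\|^2\le2\sum_l2^l\|b'_{J_l^\star}\|^2 .
\]
Lemma~\ref{lem:stage}(b) implies
\[
\frac{c_0^2}{16}\|b'_{J_l^\star}\|^2\le3\|\mu_{J_l^\star}\|^2+\frac{3c_0^2}{1024}\|b'_{J_l}\|^2+3\varepsilon_l^2 .
\]
Let $\mu$ be the mean of $\Delta_k$ given $\Psi$. Multiplying by $2^l$ and summing gives
\[
\|\mu\|^2=\sum_l2^l\|\mu_{J_l^\star}\|^2\ge\frac{c_0^2}{54}\|b'_{J_0}\|^2-\sum_l2^l\varepsilon_l^2 .
\]
Comparing coefficients of the power series,
\[
\|b_j'\|\ge\|b_j-b_j(0)\|\ge\sqrt{D_j}-\|tb_j-\mathcal M_j\| .
\]
By Lemmas~\ref{lem:link} and \ref{lem:stage}, on \eqref{eq:local} the errors $\sum_{j\in J_0}\|tb_j-\mathcal M_j\|^2$ and $\sum_l2^l\varepsilon_l^2$ have expectation $\lessapprox\Lambda q_0/n^2$. This is $o(\sqrt{q_0}/n)$, because $\sqrt{q_0}\le n/\Lambda^2$. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:mean}
\|\mu\|^2\ge cC_\star\sqrt{q_0}/n .
\end{equation}

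Let $\Sigma^1,\Sigma^2$ be the second-moment operators of $\Psi$ before and after the change, and put $\omega=\|\Sigma^1\|_{\mathrm{HS}}+\|\Sigma^2\|_{\mathrm{HS}}$. For independent rows $X,X'$ from regime $\nu$,
\[
\|\Sigma^\nu\|_{\mathrm{HS}}^2=\E\langle\Psi(X),\Psi(X')\rangle^2 .
\]
Minkowski's inequality and Lemma~\ref{lem:stage}(a) give
\begin{equation}\label{eq:omega}
\omega\le C\sum_l2^l|J_l|^{1/2},\qquad \E\sum_l2^l|J_l|^{1/2}\le2\sqrt{q_0}.
\end{equation}
Given $\Psi$ and $k\ne k'$, the inner product $\langle\Delta_k,\Delta_{k'}\rangle$ has mean $\|\mu\|^2$. Its variance is at most $C(\|\mu\|^2\omega/n+\omega^2/n^2)$. By Chebyshev's inequality, the dense component fails to reject with conditional probability at most
\[
C(x+x^2),\qquad x=\frac{\omega}{n\|\mu\|^2}.
\]
By \eqref{eq:mean}, \eqref{eq:omega} and Markov's inequality, $x\le C/(\epsilon C_\star)$ with probability at least $1-\epsilon/2$. Taking $C_\star$ large completes the proof.
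\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
Let $f$ be the density and $g=f(\cdot-\delta)$ for a scalar $\delta$. Then
\[
d!\,\theta_d=\int\bigl\{\He_d(\Phi^{-1}H)(\sqrt g+\sqrt f)\bigr\}(\sqrt g-\sqrt f)\,dx .
\]
The factor in braces is bounded in $L^2(dx)$ and pointwise continuous in $\delta$, so it is weakly continuous. Thus $\theta_d$ is continuous in $\delta$. Finite Fisher information gives $(\sqrt g-\sqrt f)/\delta\to-f'/(2\sqrt f)$ in $L^2(dx)$ as $\delta\to0$. Hence
\[
d!\,\theta_d/\delta\longrightarrow\int\He_d(\Phi^{-1}F)\,(-f'/f)\,dF .
\]
If these limits vanished for all $d\ge2$, the centered score $-f'/f$ would equal $a\Phi^{-1}(F)$ for some $a$. Integration would give $f\{F^{-1}(u)\}=a\varphi\{\Phi^{-1}(u)\}$, and $F$ would be normal.

Thus $\sum_{d\ge2}\theta_d^2/\delta^2$ is bounded below near zero. It is positive and lower semicontinuous for $\delta\ne0$, so it is bounded below on $0<|\delta|\le1$. The second assertion follows from Theorem~\ref{thm:power}.
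\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:location}]
Given the pools and the randomization, the $Y_i$ are independent and their law changes only at $\tau^\star$. Let $\gamma$ be the change in their mean and $\varsigma^2$ the larger of their two variances. We show that $n\gamma^2/\varsigma^2\to\infty$ in probability. Work on \eqref{eq:maxevent}.

If $S_{\max}>4\lambda_0$, one of the two population root differences at the selected $(j,x)$ exceeds $2\lambda_0$. Since $(u-v)^2\ge(u+v)(\sqrt u-\sqrt v)^2$, we obtain $n\gamma^2/\varsigma^2\ge4n\lambda_0^2\to\infty$.

Otherwise $\max_j\hh(F_j,G_j)\le6\lambda_0$, and the proof of Theorem~\ref{thm:power} gives $\omega/(n\|\mu\|^2)\to0$ in probability. Then $\gamma=\langle\Delta_1,\mu\rangle=\|\mu\|^2\{1+o_{\Pp}(1)\}$. Moreover,
\[
\varsigma^2\le\langle\Delta_1,(\Sigma^1+\Sigma^2)\Delta_1\rangle
=O_{\Pp}(\omega\|\mu\|^2+\omega^2/n)=o_{\Pp}(n\|\mu\|^4).
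\]

The absolute mean of the cumulative sum is a tent function with peak at $\tau^\star$. Both of its slopes are at least $\eta|\gamma|/2$ in modulus. By Kolmogorov's inequality, the centered cumulative sum is uniformly $O_{\Pp}(\varsigma\sqrt n)$. Hence $|\hat\tau-\tau^\star|=O_{\Pp}(\varsigma\sqrt n/|\gamma|)=o_{\Pp}(n)$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

Take $\tau^\star=\lfloor n/2\rfloor$. It suffices to find null and alternative mixtures at total variation distance at most $\epsilon$. By \eqref{eq:parts},
\[
\theta_1=\int(F-G)\,d\Phi^{-1}(H),\qquad \theta_2=\int(F-G)\,\Phi^{-1}(H)\,d\Phi^{-1}(H).
\]
Let $F=N(0,1)$ and $|\delta|\le1/2$. If $G=N(0,1+\delta)$, the second integrand has constant sign, and restricting to $[1,2]$ gives $\theta_2^2\ge c\delta^2$. Likewise, $\theta_1^2\ge c\delta^2$ if $G=N(\delta,1)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
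\emph{First bound.}
This is the second-moment method of Ingster and Suslina (2003). Take $R=I$ and standard normal null margins. On a uniformly random set of $s$ coordinates, let the post-change variance be $1\pm\delta$, with independent fair signs.

Put $k=(n-\tau^\star)/2$ and $y=\operatorname{artanh}(\delta^2)\le2\delta^2$. In the second moment of the likelihood ratio, each coordinate common to two independent supports contributes
\[
\tfrac12\{(1-\delta^2)^{-k}+(1+\delta^2)^{-k}\}=\cosh^k(y)\cosh(ky)\le\cosh(2n\delta^2).
\]
The overlap of the supports is hypergeometric, and so is dominated in convex order by a binomial$(s,s/p)$ variable. The second moment is thus at most
\[
\exp\bigl[(s^2/p)\{\cosh(2n\delta^2)-1\}\bigr].
\]
Choose $\delta$ with $\cosh(2n\delta^2)=1+\epsilon^2p/s^2$; then $\delta\le1/2$ for large $n$. The total variation distance is at most $\frac12(e^{\epsilon^2}-1)^{1/2}\le\epsilon$. Finally, $D\ge cs\delta^2$ and $2n\delta^2\ge\epsilon\log(1+\sqrt p/s)$.

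\emph{Second bound.}
Put $c_1=(1+c_0)/2$. Let $U$ be a $p\times2n$ matrix with independent $N(0,1/(2n))$ entries, and put
\[
\Sigma=c_1I+(1-c_1)UU^\top .
\]
As $p\le n^{a_+}$, we have $\max_j\Sigma_{jj}\to1$ in probability. The correlation matrix of $\Sigma$ is therefore $\succeq c_0I$ with probability $1-o(1)$. Conditioning on this event changes the two mixtures below by $o(1)$ in total variation.

Under the null, the rows are $N(0,\Sigma)$ given $U$. Under the alternative, the rows after $\tau^\star$ are multiplied by $\sqrt{1+\delta}$. The copula is unchanged, and $D\ge cp\delta^2$.

Write the null data matrix as $\sqrt{1-c_1}\,BU^\top+\sqrt{c_1}\,E$, where $B$ and $E$ have independent standard normal entries. Put $\Omega=BB^\top/(2n)$, an $n\times n$ Wishart matrix. Given $B$, the columns are independent $N_n\{0,c_1I+(1-c_1)\Omega\}$ vectors.

Let $A$ be the diagonal projection onto the post-change rows, and put $A_\delta=(I+\delta A)^{1/2}$. The alternative has the same description, with $\Omega$ replaced by
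\[
A_\delta\Omega A_\delta+\delta'A,\qquad \delta'=c_1\delta/(1-c_1).
\]
By data processing and the triangle inequality, the distance between the mixtures is at most
\[
\mathrm{TV}(A_\delta B,\,B)+\mathrm{TV}(\Omega+\delta'A,\,\Omega),
\]
whatever the value of $p$. Pinsker's inequality bounds the first term by $Cn\delta$.

The density of $\Omega$ is proportional to $(\det\Omega)^{(n-1)/2}e^{-n\tr\Omega}$ on the positive definite cone. For large $n$, its extension by zero is twice continuously differentiable. Its Fisher information for translation along $A$ is
\[
\frac{n-1}2\,\E\tr\{(\Omega^{-1}A)^2\}\le\frac n2\,\E\tr(\Omega^{-2})
=\frac n2\cdot\frac{4n^2(2n-1)}{(n-1)(n-3)}\le Cn^2,
\]
by the second-moment formula for the inverse Wishart distribution (von Rosen, 1988). Integrating the score along the translation bounds the second term by $Cn\delta'$. Taking $\delta=c/n$ with $c$ small proves the assertion.
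\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessity}]
Let $R=c_0I+(1-c_0)\one\one^\top$ and $\delta=c/\sqrt n$. For (a), change $N(0,R)$ to $N(\delta\one,R)$. For (b), change $N(0,R)$ to $N(0,R-\delta\one\one^\top)$. For (c), change $N(0,\one\one^\top)$ to $N\{0,(1+\delta)\one\one^\top\}$.

In each case only the one-dimensional component along $\one$ changes. The relative entropy between the two sample laws is therefore at most $Cn\delta^2$, uniformly in $p$, while the signal is at least $c'p\delta^2$. Pinsker's inequality completes the proof.
\end{proof}

\end{document}
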